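\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath,amssymb,enumerate}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Random thinning of taxa and the stochastic safety radius of minimum evolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Minimum evolution methods reconstruct a phylogenetic tree from distances by choosing the tree whose estimated length is smallest. We ask whether length is the best quantity to minimise when the distances carry independent normal errors of equal variance. Robustness is measured by the limiting stochastic safety radius of Gascuel and Steel, a worst case over large binary trees that cannot exceed $1$. We prove that minimising any linear unbiased estimate of tree length gives a radius below $0.989$. The radius is exactly $\sqrt3/2$ for balanced minimum evolution, and $0$ for the ordinary least squares version. We then show that the loss can be removed by deleting taxa. If the balanced length is averaged over random subsets that retain each taxon with probability $p>0$, the radius becomes exactly $\sqrt{1-p/4}$, and it equals $1$ if $p$ tends to zero slowly enough. The average has a closed form, and the same radii are attained in polynomial time by adding taxa greedily in any order fixed in advance.
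\end{abstract}

\section{Introduction}

Evolutionary trees are often built from estimated distances between species. Several of the most widely used methods rest on one idea, known as minimum evolution (ME): estimate the total edge length of each candidate tree, and prefer the shortest. The length may be estimated by ordinary least squares (OLS+ME) \cite{rzh}, or by a formula of Pauplin \cite{pau}, which gives balanced minimum evolution (BME) \cite{des}.

Judged by Atteson's $l_\infty$ safety radius \cite{att}, BME cannot be improved. Pardi, Guillemot and Gascuel \cite{par} proved that it has the largest possible radius, $\frac12$, whereas the radius of OLS+ME tends to $0$ as the number of taxa grows. Gascuel and Steel \cite{gs} then introduced a measure based on random errors, the limiting stochastic safety radius (LSSR). They showed that it is at most $1$ for every method and at least $1/\sqrt2$ for a quartet method, and they asked for its value for Neighbor-Joining and other standard methods. Their simulations suggested that two ME algorithms which add taxa one at a time fall short of $1$. Xi et al.\ \cite{xi} later computed stochastic radii for BME and Neighbor-Joining on five taxa.

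In this paper we ask a question about the principle itself: {\em is the total length of a tree the safest thing to minimise?} Under the independent normal errors of \cite{gs}, it is not. Every linear unbiased estimate of length leads to a radius bounded away from $1$. One does better by minimising the length that is expected to survive when most of the taxa are deleted at random. We call the resulting criterion BME$_p$, where $p$ is the probability of keeping a taxon. Our results are as follows.

\begin{center}
\begin{tabular}{|l|c|l|}
\hline
Criterion and search & LSSR & Proved in\\
\hline
OLS+ME, exact or greedy & $0$ & Proposition~\ref{ols}\\
BME, exact or greedy & $\sqrt3/2$ & Theorem~\ref{main}\\
Any linear ME criterion, exact & $<0.989$ & Theorem~\ref{nome}\\
BME$_p$ with $p\in(0,1]$ fixed, exact or greedy & $\sqrt{1-p/4}$ & Theorem~\ref{main}\\
BME$_p$ with $p=(\log n)^{-1/6}$, exact or greedy & $1$ & Theorem~\ref{main}\\
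\hline
\end{tabular}
\end{center}

Here $n$ is the number of taxa, `exact' means minimisation over all trees, and `greedy' means taxon addition in an order fixed in advance.

\subsection{Safety radii and minimum evolution}

Unless stated otherwise, a tree is an unrooted binary phylogenetic tree on a set $X$ of taxa. We identify an edge with its split of $X$. A {\em subtree} is the rooted tree on one side of an edge, and we use the same letter for its leaf set. Distances are vectors indexed by the unordered pairs of taxa, and $\|\cdot\|$ is the Euclidean norm. If $\chi_S$ is the indicator vector of the pairs separated by a split $S$, then a tree $T$ with edge lengths $w$ has metric $d_{(T,w)}=\sum_{S\in T}w_S\chi_S$.

In the {\em random errors model} of \cite{gs} we observe
\begin{equation}\label{model}
\delta=d_{(T,w)}+\epsilon,
\end{equation}
where the $\epsilon_{xy}$ are independent $N(0,\sigma^2)$ variables and $\sigma^2=c^2/\log n$. Let $w_{\min}$ be the length of the shortest interior edge. The LSSR of a method is the supremum of those $s\ge0$ for which the probability of returning $T$ tends to $1$ as $n\to\infty$, uniformly over $(T,w)$ and $c\le s\,w_{\min}$. All our methods are invariant under scaling, so we take $w_{\min}=1$.

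A {\em criterion} assigns a vector $\lambda^T$ to each tree $T$, and gives $T$ the score $\ip{\lambda^T}{\delta}$. Its {\em exact} method returns a tree of least score. Its {\em greedy} method takes the taxa in an order $x_1,\dots,x_n$ that does not depend on $\delta$, and attaches each $x_m$ to the edge that gives the least score for the tree on $x_1,\dots,x_m$. Our results hold however ties are broken. We speak of a {\em linear ME criterion} if the score of $T$ is an unbiased estimate of its length whenever $T$ is the true tree, that is, if
\begin{equation}\label{me}
\ip{\lambda^T}{\chi_S}=1\quad\mbox{for every split $S$ of $T$, pendant or interior.}
\end{equation}
This covers the ordinary, weighted and generalised least squares lengths, provided that the weights do not depend on $\delta$ and the fitted edge lengths are unconstrained.

BME uses the vector $\beta^T$ with $\beta^T_{xy}=2^{-i}$, where $i$ is the number of interior vertices between $x$ and $y$. We need two published facts about it.
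\begin{enumerate}[(F1)]
\item Choose one of the two cyclic orientations at each interior vertex of $T$, independently and uniformly. The resulting planar drawing puts the taxa in a random circular order. Then $\ip{\beta^T}{\delta}$ is half the expected $\delta$-length of this tour (Semple and Steel \cite{sem}).
\item If $\|\delta-d_{(T,w)}\|_\infty<\frac12w_{\min}$, then $T$ has the least BME score \cite{par}.
\end{enumerate}

\section{Thinned tree length}

This section involves no random errors. We write $m=|X|$, since the results will also be applied to subsets of the $n$ taxa.

\bigskip
\noindent{\bf Definition [Thinned BME]} Let $0<p\le1$ and $q=1-p$. Let $Y$ contain each taxon independently with probability $p$, and let $T|Y$ be the tree that $T$ induces on $Y$. The criterion BME$_p$ uses the vector
$$\beta_p^T=\EE\,\beta^{T|Y},$$
where $\beta^{T|Y}$ is zero on pairs not contained in $Y$.
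\bigskip

Thus BME$_1$ is BME. No sampling is needed to evaluate the criterion. For an interior vertex $v$ on the path from $x$ to $y$, let $n_v$ be the number of leaves in the subtree that hangs off the path at $v$. Given $x,y\in Y$, the vertex $v$ survives in $T|Y$ precisely when this subtree meets $Y$. Hence
\begin{equation}\label{product}
(\beta_p^T)_{xy}=p^2\prod_v\frac{1+q^{n_v}}2 .
\end{equation}
A score therefore takes $O(m^2)$ arithmetic operations, and even a naive implementation of the greedy method takes $O(n^4)$.

Write $\pi_A=1-q^{|A|}$. By (\ref{me}) applied to $T|Y$, we have $\ip{\beta_p^T}{\chi_{A|B}}=\pi_A\pi_B$ for each split $A|B$ of $T$. So the score estimates $\sum w_{A|B}\pi_A\pi_B$, which is the expected phylogenetic diversity left by the `field of bullets' model of extinction \cite{nee}. For fixed $m$ and $p\to0$, the leading term that depends on $T$ is, up to an affine change, the quartet cost of Cilibrasi and Vit\'anyi \cite{cil}. Deleting taxa is also the basis of Lanyon's jackknife \cite{lan}, which combines the trees inferred from the subsets rather than their scores.

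To compare two trees, define the {\em excess} of a split $S=A|B$ on a tree $T'$ as
$$e_p(S,T')=\ip{\beta_p^{T'}}{\chi_S}-\pi_A\pi_B .$$
It vanishes when $S\in T'$. Put
$$\Delta_p(T,T')=\beta_p^{T'}-\beta_p^T,\qquad g_p(T,T')=\sum_{S\in T}e_p(S,T').$$
If $T$ is the true tree and its edges have length $1$, the score of $T'$ minus that of $T$ is normal, with mean $g_p$ and variance $\sigma^2\|\Delta_p\|^2$. We shall see that the largest value of $\|\Delta_p\|^2/g_p^2$ on large trees tends to
$$\kappa=\frac{1+\alpha}2=\frac2{4-p},\qquad\mbox{where }\alpha=\frac p{4-p}.$$

\subsection{Example: a single interchange}

Suppose that $T=AB|CD$ and $T'=AC|BD$ differ by a nearest neighbour interchange (NNI) of subtrees $A,B,C,D$. For a leaf $x$ of $A$, let
$$v_A(x)=p\prod_v\frac{1+q^{n_v}}2 ,$$
where $v$ runs over the proper ancestors of $x$ in $A$, and $n_v$ counts the leaves below the other child of $v$. This is the expectation of $2^{-j}$, where $j$ is the depth of $x$ in $A|Y$, with value $0$ if $x\notin Y$. So $u_A=v_A/\pi_A$ is a probability vector. Let $u_Au_B$ be the vector with entry $u_A(x)u_B(y)$ for $x\in A$, $y\in B$, and with all other entries zero. Then (\ref{product}) gives
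\begin{equation}\label{nni}
\Delta_p=\frac{g_p}2\,(u_Au_C+u_Bu_D-u_Au_B-u_Cu_D),\qquad g_p=\frac12\pi_A\pi_B\pi_C\pi_D,
\end{equation}
which for $p=1$ is the swap formula of \cite{des}. The four terms have disjoint supports, so
\begin{equation}\label{nninorm}
\|\Delta_p\|^2=\frac{g_p^2}4\,\big(\|u_A\|^2+\|u_D\|^2\big)\big(\|u_B\|^2+\|u_C\|^2\big).
\end{equation}

Now let $A,B,C$ be single leaves, and let $D$ begin with $\ell$ leaves that branch off one at a time. The $j$th of these has $u_D$-weight at least $\frac p2(1-\frac p2)^{j-1}$. If $I$ is the set of pairs among these $\ell+3$ leaves, then summing a geometric series gives
\begin{equation}\label{comb}
\|\Delta_p|_I\|^2\ \ge\ \frac{g_p^2}2\Big(1+\alpha\big(1-(1-p/2)^{2\ell}\big)\Big).
\end{equation}
This shows where BME loses accuracy. To resolve three leaves it compares them with the rest of the tree, but it can put half the weight of that comparison on a single outside taxon. Thinning spreads the weight over about $1/p$ taxa. The next lemma shows that no large subtree is asymptotically worse than this one.

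\begin{lemma}\label{spread}
As $p\log|D|\to\infty$, we have $\|u_D\|^2\le\alpha+o(1)$, uniformly over rooted binary trees $D$.
\end{lemma}
\begin{proof}
If the root of $A$ has child subtrees $A_1$ and $A_2$, then
\begin{equation}\label{rec}
\|v_A\|^2=(1-\pi_{A_2}/2)^2\|v_{A_1}\|^2+(1-\pi_{A_1}/2)^2\|v_{A_2}\|^2 .
\end{equation}
We first claim that $\|v_A\|^2\le\alpha\pi_A(4-\pi_A)$ for every $A$. Equality holds for a leaf. For the induction step, put $x=\pi_{A_1}$, $y=\pi_{A_2}$ and $z=\pi_A=x+y-xy$, and use (\ref{rec}) with the identity
$$4z(4-z)-(2-y)^2x(4-x)-(2-x)^2y(4-y)=2xy(4-xy)\ge0 .$$

Let $D_0=D$, and let $D_{j+1}$ and $B_j$ be the larger and smaller child subtrees of $D_j$. Continue for $J=\lfloor\frac12\log_2|D|\rfloor$ steps, so that $|D_J|\ge\sqrt{|D|}$. Put $z_j=(1-\pi_{B_j}/2)^2\le(1-p/2)^2$. The claim says that $\|v_{B_j}\|^2\le4\alpha(1-z_j)$, and so (\ref{rec}) yields
$$\|v_{D_j}\|^2\le z_j\|v_{D_{j+1}}\|^2+(1-z_j)\,\alpha\big(1+q^{\sqrt{|D|}}\big)^2 .$$
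Since $\|v_{D_J}\|\le1$, we obtain $\|v_D\|^2\le\alpha(1+q^{\sqrt{|D|}})^2+(1-p/2)^{2J}=\alpha+o(1)$. Finally, $\pi_D\to1$.
\hfill$\Box$
\end{proof}

\subsection{Arbitrary pairs of trees}

We now show that, in the limit, no rearrangement has a larger ratio $\|\Delta_p\|/g_p$ than the worst interchange. We begin with three properties of the excess.

\begin{lemma}\label{excess}
Let $S$ be a split that is not in $T'$.
\begin{enumerate}[(a)]
\item $e_p(S,T')\ge\frac12p^3(1-q^{m/4})$. In particular, $e_1(S,T')\ge\frac12$.
\item $e_p(S,T')\ge p^4e_1(S,T')$.
\item Suppose that $X$ is partitioned into subtrees of $T'$, each lying on one side of $S$. Then $e_p(S,T')$ does not depend on the internal shapes of these subtrees, and $e_1(S,T')$ is unchanged if each is collapsed to a leaf.
\end{enumerate}
\end{lemma}
\begin{proof}
Colour the taxa by their side of $S$, and take the random circular order of $T'$ from (F1). Its restriction to $Y$ is the random circular order of $T'|Y$. Let $2N_Y$ be the number of colour changes around this restriction. Since $N_Y\ge1$ exactly when $Y$ contains both colours, (F1) gives
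\begin{equation}\label{arcs}
e_p(S,T')=\EE\max(N_Y-1,0).
\end{equation}

For (a), $S$ is incompatible with some split of $T'$. The two splits cut $X$ into four non-empty parts, one of which has at least $m/4$ taxa. So $Y$ meets all four with probability at least $p^3(1-q^{m/4})$. Four taxa, one from each part, alternate in colour with probability $\frac12$, and then $N_Y\ge2$.

For (b), fix the circular order. Choose a taxon from each of its $2N_X$ maximal monochromatic arcs, and group these taxa into $N_X$ consecutive pairs. Then $N_Y$ is at least the number of these pairs contained in $Y$. With probability $p^2$ the first pair is in $Y$, and independently the expected number of other pairs in $Y$ is $p^2(N_X-1)$. Now average over the order.

Part (c) follows from (\ref{arcs}), because each of the subtrees occupies a monochromatic interval of the circular order.
\hfill$\Box$
\end{proof}

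In particular, excesses are non-negative. As only interior splits contribute, for any edge lengths with $w_{\min}=1$ we have
\begin{equation}\label{mean}
\ip{\Delta_p(T,T')}{d_{(T,w)}}=\sum_{S\in T}w_Se_p(S,T')\ge g_p(T,T').
\end{equation}

\begin{lemma}\label{types}
Let $T\ne T'$, $\Delta=\Delta_1(T,T')$ and $g=g_1(T,T')$. Then $\|\Delta\|_1\le2g$. If $m\ge5$, at least one of the following also holds:
\begin{enumerate}[(i)]
\item $T$ and $T'$ differ by one NNI, $g=\frac12$ and $\|\Delta\|^2\le\frac34g^2$;
\item $\|\Delta\|_\infty\le\frac14g$;
\item $\|\Delta\|^2\le\frac13g^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Apply (F2) to $\delta=d_{(T,1)}-\rho\,{\rm sign}(\Delta)$ with $\rho<\frac12$. This gives $g-\rho\|\Delta\|_1\ge0$, and the first claim follows.

Let $k$ be the number of splits of $T$ not in $T'$, so that $g\ge k/2$ by Lemma~\ref{excess}(a). If $k=1$, the trees differ by an NNI. One of its four subtrees has at least two leaves, and so all the weights in that subtree are at most $\frac12$. Thus (\ref{nni}) and (\ref{nninorm}) give (i).

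Suppose that $k\ge2$ and that (ii) fails, so $|\Delta_{xy}|>g/4\ge k/8\ge\frac14$ for some pair. Then $xy$ is a cherry in one tree, and its path in the other has $t\ge1$ interior edges, with $|\Delta_{xy}|=\frac12(1-2^{-t})$. None of these $t$ splits is shared, so $t\le k$. The inequality $\frac12(1-2^{-t})>k/8$ now forces $t=k\in\{2,3\}$. All other splits are therefore shared, and the $k+1$ subtrees hanging off the path occur in both trees. Collapse them to leaves $z_0,\dots,z_k$, in order from $x$ to $y$. This preserves $g$ and $\Delta_{xy}$. It cannot decrease $\|\Delta\|$, since the original vector is recovered by spreading each entry according to a probability vector.

Let $k=3$. The split that cuts off a cherry $ab$ of $T$ has excess $1-2\beta^{T'}_{ab}$. If $xy$ is a cherry of $T$, its excess is $\frac78$. Otherwise $xz_0$ and $yz_3$ are cherries of $T$. In the six-leaf tree $T'$, at most one leaf is three edges from the leaves of the cherry $xy$, so one of $xz_0$ and $yz_3$ has excess at least $\frac34$. In both cases $g\ge\frac74$, which contradicts $\frac7{16}=|\Delta_{xy}|>g/4$.

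Let $k=2$, and write $T=12|3|45$ for the tree with cherries $12$ and $45$. Up to the symmetries of $T$, there are two trees that share no cherry with it. With the pairs in lexicographic order, they give:
$$\begin{array}{c|c|c|c}
T'&8\Delta&\|\Delta\|^2&g\\ \hline
13|4|25&(-3,2,1,0,-1,1,3,0,-1,-2)&30/64&5/4\\
14|3|25&(-3,0,3,0,0,0,3,0,0,-3)&36/64&3/2
\end{array}$$
Both satisfy (iii).
\hfill$\Box$
\end{proof}

\begin{proposition}\label{euclid}
For all distinct trees $T,T'$ on $m$ taxa and all $p\in(0,1]$,
\begin{equation}\label{crude}
\|\Delta_p\|_1\le2g_p\qquad\mbox{and}\qquad\|\Delta_p\|^2\le\min(g_p,2g_p^2).
\end{equation}
Moreover, as $p\log m\to\infty$, uniformly over $T$ and $T'$,
\begin{equation}\label{sharp}
\|\Delta_p\|^2\le(\kappa+o(1))\,g_p^2 .
\end{equation}
\end{proposition}
\begin{proof}
Let $\Delta^Y=\Delta_1(T|Y,T'|Y)$ and $g^Y=g_1(T|Y,T'|Y)$, both zero when the induced trees agree. Then $\EE\Delta^Y=\Delta_p$. Also $\EE g^Y\le g_p$, since each split of $T|Y$ is the restriction of at least one split of $T$.

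We have $\|\Delta^Y\|_1\le2g^Y$ and $\|\Delta^Y\|_\infty\le\frac12$. Averaging gives $\|\Delta_p\|_1\le2g_p$ and $\|\Delta_p\|_\infty\le\frac12$, so $\|\Delta_p\|^2\le g_p$. In the same way $\|\Delta^Y\|^2\le g^Y\le2(g^Y)^2$, and the triangle inequality gives $\|\Delta_p\|\le\sqrt2g_p$. This proves (\ref{crude}).

If the trees differ by one NNI, then (\ref{sharp}) follows from (\ref{nninorm}) and Lemma~\ref{spread}, applied to the largest of the four subtrees. Otherwise at least two splits of $T$ are missing from $T'$, and Lemma~\ref{excess}(a) gives
\begin{equation}\label{two}
g_p\ge(1-o(1))\,p^3 .
\end{equation}
The subsets with $|Y|=4$ contribute a vector of norm at most $m^4p^4q^{m-4}=o(g_p)$ to $\Delta_p$. So it is enough to bound $\tilde\Delta=\EE[\Delta^Y;|Y|\ge5]$. If $Z$ is an independent copy of $Y$, then
$$\|\tilde\Delta\|^2=\EE\big[\ip{\Delta^Y}{\Delta^Z};\,|Y|,|Z|\ge5\big].$$

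Consider a term in which both vectors are non-zero, and classify them by Lemma~\ref{types}. Unless both have type (i), we have $\ip{\Delta^Y}{\Delta^Z}\le\frac12g^Yg^Z$. Indeed, if one has type (ii), we pair its $l_\infty$ bound with the $l_1$ bound for the other. In the remaining cases we use the Cauchy--Schwarz inequality and $\frac13\cdot\frac34=\frac14$.

Suppose that both have type (i). By (\ref{nni}), $\Delta^Z$ is an average of vectors with entries $\pm\frac14$ on the four pairs of a 4-cycle. The cycle passes through a random set $Q$ of four taxa, whose law depends only on $Z$. Again by (\ref{nni}), the entries of $\Delta^Y$ are at most $\frac14$ in absolute value, and since $|Y|\ge5$, at most two of them exceed $\frac18$. Their absolute values around the cycle therefore sum to at most $\frac34$. If $Q\not\subseteq Y$, at most two pairs of the cycle lie in $Y$, and the sum is at most $\frac12$. As $g^Y=g^Z=\frac12$, it follows that
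$$\ip{\Delta^Y}{\Delta^Z}\le\frac12g^Yg^Z+\frac1{16}\PP(Q\subseteq Y\mid Y,Z).$$

A given $Q$ lies in $Y$ with probability $p^4$, and $Z$ has type (i) with probability at most $2\EE g^Z\le2g_p$. Hence, by (\ref{two}),
$$\|\tilde\Delta\|^2\le\frac12g_p^2+\frac{p^4}8g_p\le\Big(\frac{4+p}8+o(1)\Big)g_p^2 .$$
Since $(4+p)/8\le2/(4-p)$, this proves (\ref{sharp}).
\hfill$\Box$
\end{proof}

Proposition~\ref{euclid} has two deterministic consequences. By (\ref{mean}), (\ref{sharp}) and (\ref{comb}), the $l_2$ safety radius of exact BME$_p$ tends to $\sqrt{2-p/2}$ for fixed $p$; this radius was studied for Neighbor-Joining on five taxa in \cite{eic}. By (\ref{mean}) and (\ref{crude}), its $l_\infty$ radius is $\frac12$ for every $p$, so thinning costs nothing in Atteson's sense. (The uniqueness of BME among linear criteria with this radius, announced in \cite{par1}, therefore needs some restriction such as (\ref{me}).)

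\section{Theoretical results}

We first treat OLS+ME, then linear ME criteria in general, and finally BME$_p$. The last two need the following lemma, which says that one of many comparisons is liable to go wrong, however they are correlated. Its proof, in the Appendix, is the standard mixture argument of Gaussian signal detection \cite{ing}.

\begin{lemma}\label{plant}
Fix $c>0$ and $0<a<\sqrt2\,c$, and let $\epsilon$ be as in (\ref{model}). For each $n$, suppose that we have $N=\Omega(n)$ vectors $\Delta_i$, real numbers $g_i$, and disjoint non-empty sets $I_i$ of pairs, with
$$a\,\|\Delta_i|_{I_i}\|>g_i\qquad(1\le i\le N).$$
Let $E$ be the event that $g_i+\ip{\Delta_i}{\epsilon}\ge0$ for all $i$. Then $\PP(E)\le\frac12+o(1)$. If also $g_i>0$ and $\|\Delta_i\|\le\sqrt2\,g_i$ for all $i$, then $\PP(E)\to0$.
\end{lemma}

Although OLS is the natural way to fit edge lengths under (\ref{model}), minimising the fitted length is not safe. The idea of using subtrees of very unequal size against OLS+ME comes from the $l_\infty$ analyses in \cite{wil,par}.

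\begin{proposition}\label{ols}
There are trees with unit edge lengths on which exact OLS+ME succeeds with probability tending to $0$ whenever $\sigma n^{1/4}\to\infty$. The same holds for greedy OLS+ME. In particular, both have LSSR equal to $0$.
\end{proposition}
\begin{proof}
Let $T=AB|CD$ and $T'=AC|BD$. Write $\bar\delta_{AB}$ for the unweighted mean of $\delta$ between $A$ and $B$, and put
$$S_1=\bar\delta_{AB}+\bar\delta_{CD},\qquad S_2=\bar\delta_{AC}+\bar\delta_{BD},\qquad S_3=\bar\delta_{AD}+\bar\delta_{BC}.$$
The OLS swap formula of Desper and Gascuel \cite{des} states that the estimated lengths satisfy
$$2(L(T')-L(T))=(1-\omega)S_2-(1-\omega')S_1+(\omega-\omega')S_3,$$
where
$$\omega=\frac{|A||D|+|B||C|}{(|A|+|B|)(|C|+|D|)},\qquad\omega'=\frac{|A||D|+|B||C|}{(|A|+|C|)(|B|+|D|)}.$$
Take $|A|=|B|=\lfloor\sqrt n\rfloor$ and $C=\{x_n\}$. Then $\omega=\frac12$ and $\tau=1-\omega'=O(n^{-1/2})$, and the formula becomes
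$$2(L(T')-L(T))=\tau(S_3-S_1)+\tfrac12(S_2-S_3).$$
For $T''=BC|AD$ the same holds with $S_2$ and $S_3$ exchanged. Both trees differ from $T$ only in the position of $x_n$. So either method can return $T$ only if
$$|S_2-S_3|\le2\tau\max(|S_2-S_1|,|S_3-S_1|).$$
Now $S_2-S_3$ is a centred normal variable with standard deviation at least $\sigma n^{-1/4}$. The right side has expectation $O(n^{-1/2}(1+\sigma n^{-1/4}))=o(\sigma n^{-1/4})$. The probability of the inequality therefore tends to $0$.
\hfill$\Box$
\end{proof}

Condition (\ref{me}) leaves a great deal of freedom. The next result shows that no way of using it gives the optimal radius.

\begin{theorem}\label{nome}
The exact method of every linear ME criterion has LSSR at most
$$r_0=\sqrt{\frac8{19-3\sqrt{13}}}=0.9887\ldots$$
More precisely, for each $c>r_0$ there are trees with unit edge lengths that it recovers with probability at most $\frac12+o(1)$.
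\end{theorem}
\begin{proof}
We adapt the pronged trees of \cite{gs}, using groups of four taxa in place of three. Within such a group, two different comparisons call for incompatible weights.

Form $\lfloor n/4\rfloor$ groups of four taxa. Fix a binary tree whose leaves are these groups and any remaining taxa, and replace group $i$ by one of the 15 rooted binary trees $t_i$ on it. Give every edge length $1$. Choose $a$ with $\sqrt2r_0<a<\sqrt2c$.

Fix one group, say $\{1,2,3,4\}$, and the shapes of all the others. Let $T(t)$ be the tree in which this group has shape $t$, and let $\mu^t$ be the restriction of $2\lambda^{T(t)}$ to the six pairs in the group. For a subset $A$ of the group, let $\mu^t(A)$ be the sum of $\mu^t$ over the pairs in $A$. Applying (\ref{me}) to the pendant splits gives $\ip{\lambda^{T(t)}}{\chi_{A|X\setminus A}}=|A|-\mu^t(A)$. Hence
\begin{equation}\label{clade}
\mu^t(A)=|A|-1\quad\mbox{for each clade $A$ of $t$, including the whole group.}
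\end{equation}
When $T(t)$ is the true tree, the score of $T(t')$ minus that of $T(t)$ has mean
$$g(t,t')=\sum_{A\text{ a clade of }t}\big(|A|-1-\mu^{t'}(A)\big).$$

We claim that $\frac a2\|\mu^t-\mu^{t'}\|>g(t,t')$ for some $t\ne t'$. Suppose not. The reverse inequalities and (\ref{clade}) define a convex set of families $(\mu^t)_t$, and this set is invariant under permutations of the four taxa. By averaging, it contains a family fixed by all these permutations. Symmetry and (\ref{clade}) leave such a family with a single parameter $\theta$. Writing $\phi=(1-\theta)/2$, we have:
$$\begin{array}{l|cccccc}
&12&13&23&14&24&34\\ \hline
t=(((1,2),3),4)&1&1/2&1/2&\phi&\phi&\theta\\
t'=(((1,3),2),4)&1/2&1&1/2&\phi&\theta&\phi\\
t''=((1,2),(3,4))&1&1/4&1/4&1/4&1/4&1
\end{array}$$
Here $g(t,t')=g(t,t'')=\frac12$. So both of the quantities
$$2\|\mu^t-\mu^{t'}\|^2=1+(3\theta-1)^2,\qquad2\|\mu^t-\mu^{t''}\|^2=\tfrac52-5\theta+3\theta^2$$
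are at most $2/a^2<r_0^{-2}$. But both equal $r_0^{-2}$ at $\theta=(1+\sqrt{13})/12$. The first is larger to the right of this point, and the second is larger to the left. This contradiction proves the claim.

Call group $i$ {\em weak} if its current shape $t_i$ can serve as $t$ in the claim. If the shapes are chosen independently and uniformly, each group is weak with probability at least $\frac1{15}$. So some choice has at least $\lfloor n/4\rfloor/15$ weak groups, and we take it as the true tree. Apply Lemma~\ref{plant} to the weak groups, with $\Delta_i=\lambda^{T(t')}-\lambda^{T(t)}$, $g_i=g(t,t')$, and $I_i$ the set of pairs in group $i$. The method can succeed only on the event $E$.
\hfill$\Box$
\end{proof}

We now come to the main result. The constant sequence $p_n=1$ gives the value $\sqrt3/2$ for BME.

\begin{theorem}\label{main}
Suppose that $p=p_n\to p_*\in[0,1]$, with $(\log n)^{-1/6}\le p_n\le1$ for all large $n$. Then exact BME$_p$ and greedy BME$_p$ both have LSSR equal to
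$$\sqrt{1-p_*/4}.$$
For each larger value of $c$, each method succeeds with probability tending to $0$ on some sequence of trees with unit edge lengths.
\end{theorem}
\begin{proof}
Put $\kappa_*=2/(4-p_*)$, so that the stated radius is $(2\kappa_*)^{-1/2}$.

\medskip\noindent{\em Failure above the radius.}
Let $2c^2\kappa_*>1$. By (\ref{comb}), we can fix $\ell$ and $a<\sqrt2c$ so that the interchange described there has $a\|\Delta_p|_I\|>g_p$ for all large $n$.

For the exact method, take a tree with $\Omega(n)$ disjoint subtrees that are rooted caterpillars on $\ell+3$ leaves. The three deepest leaves of each caterpillar give such an interchange, and the sets $I$ are disjoint. By (\ref{crude}) and Lemma~\ref{plant}, with probability tending to $1$ one of these interchanges lowers the score.

For the greedy method, take the caterpillar with $x_1,\dots,x_n$ in order along its spine. At step $m$, attaching $x_m$ beside $x_{m-2}$ instead of $x_{m-1}$ is an interchange of the same kind, and $I$ involves only the last $\ell+3$ taxa. Apply Lemma~\ref{plant} to the steps $m=2(\ell+3),3(\ell+3),\dots$.

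\medskip\noindent{\em Notation below the radius.}
Let $c\le s$, where $2s^2\kappa_*<1$. Choose $\eta\in(0,1)$ and $\gamma>0$ so that, with $K=\kappa_*+\eta$,
$$\frac1{2s^2(K+\eta)}=1+\gamma .$$
For a pair of distinct trees, put $h=\max(1,g_p/2)$. Let $m_0=e^{\sqrt{\log n}}$, so that $m_0=n^{o(1)}$ and $p\log m_0\to\infty$. Since $K\ge\frac12$, Proposition~\ref{euclid} shows that, for large $n$ and trees on at least $m_0$ taxa,
\begin{equation}\label{hbound}
\|\Delta_p\|^2\le\min(g_p,Kg_p^2)\le Kg_p^2/h .
\end{equation}
For smaller trees the same holds with $2$ in place of $K$. Also, if $k$ splits differ and $j\ge1$ is an integer, Lemma~\ref{excess} gives
\begin{equation}\label{size}
h<j+1\quad\Longrightarrow\quad k/2\le g_1\le4jp^{-4}.
\end{equation}
We use throughout the bound $\PP(N(0,1)\ge x)\le e^{-x^2/2}$ for $x\ge0$.

\medskip\noindent{\em Success of the greedy method.}
It suffices that, for each $m$, the tree $T|\{x_1,\dots,x_m\}$ scores strictly less than every rival obtained from it by moving $x_m$. By (\ref{mean}) and (\ref{hbound}), a given rival ties or wins with probability at most $n^{-(1+\gamma)h}$ if $m\ge m_0$. If $m<m_0$, the probability is at most $n^{-h/4}$, since $s<1$.

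Moving $x_m$ past $k$ vertices changes $k$ splits, and there are at most $2^{k+1}$ ways to do so. By (\ref{size}), the number of rivals with $j\le h<j+1$ is at most $2^{8jp^{-4}+2}$. This is $n^{j\cdot o(1)}$, uniformly in $j$. Summing over $j$ and $m$, the probability of failure is at most
$$m_0\,n^{-1/4+o(1)}+n\cdot n^{-1-\gamma+o(1)}\longrightarrow0 .$$

\medskip\noindent{\em Success of the exact method.}
A rival may now differ from $T$ in many places. We group the differences into well-separated clusters. If the rival is optimal, then correcting any one cluster fails to improve it, and we show that these events are nearly independent.

Fix $T'\ne T$. Contract the edges of $T$ whose splits are not in $T'$. This gives a non-binary tree $U$, of which $T$ and $T'$ are both resolutions. Put
$$R=\Big\lceil\frac2p\log\frac4{\eta p^4}\Big\rceil,\qquad\zeta=(1-p/2)^R\le\frac{\eta p^4}4 .$$
Link two vertices of $U$ of degree greater than three if they are at most $R$ edges apart, and call the resulting connected components {\em clusters}. Let $F_i$ be the set of edges of $T$ contracted into cluster $i$. Let $T_i^-$ resolve cluster $i$ as in $T$ and all other clusters as in $T'$. Let $T_i^+$ resolve cluster $i$ as in $T'$ and all others as in $T$.

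By Lemma~\ref{excess}(c), the excess of a split in $F_i$ on a resolution of $U$ depends only on how cluster $i$ is resolved. So, with $\Delta_i=\Delta_p(T_i^-,T')$ and $G_i=\sum_{S\in F_i}e_p(S,T')$, we have
\begin{equation}\label{local}
G_i=g_p(T_i^-,T')=g_p(T,T_i^+),\qquad\ip{\Delta_i}{d_{(T,w)}}\ge G_i .
\end{equation}
Define
$$h_i=\max(1,G_i/2),\qquad H=\sum_ih_i,\qquad V=\sum_i\frac{h_i}{G_i}\Delta_i .$$
If $T'$ has least score, then $\ip{\Delta_i}{\delta}\le0$ for every $i$, and so $\ip{V}{\epsilon}\le-H$.

We next bound $\|V\|^2$. By (\ref{hbound}), the diagonal terms sum to at most $KH$. For the others, (\ref{product}) shows that $(\Delta_i)_{xy}=0$ unless the path from $x$ to $y$ in $U$ meets cluster $i$. A path that meets $t\ge2$ clusters passes at least $R(t-1)$ vertices of degree three. Each contributes a factor of at most $1-p/2$ to (\ref{product}), so the pair has weight at most $\zeta^{t-1}$ in every binary resolution of $U$. Thus, whenever $(\Delta_i)_{xy}\ne0$,
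$$\sum_{j\ne i}|(\Delta_j)_{xy}|\le(t-1)\zeta^{t-1}\le\zeta .$$
We also have $\|\Delta_i\|_1\le2G_i$ by (\ref{crude}), and $h_j/G_j\le2p^{-4}$ by Lemma~\ref{excess}. The off-diagonal terms therefore sum to at most $4p^{-4}\zeta H\le\eta H$. Hence $\|V\|^2\le(K+\eta)H$, and
\begin{equation}\label{factor}
\PP(T'\mbox{ has least score})\le\exp\Big(-\frac H{2\sigma^2(K+\eta)}\Big)\le\prod_in^{-(1+\gamma)h_i}.
\end{equation}

Each $T_i^+$ is a rival of $T$ with a single cluster, and $h_i=h(T,T_i^+)$ by (\ref{local}). These trees are distinct, and together they determine $T'$. Summing (\ref{factor}) over $T'$, we find that the probability of failure is at most $e^W-1$, where
$$W=\sum_{T^+\text{ with one cluster}}n^{-(1+\gamma)h(T,T^+)} .$$

It remains to count the one-cluster trees $T^+$ with $j\le h<j+1$. Put $M=4jp^{-4}$. By (\ref{size}), $g_1(T,T^+)\le M$ and at most $2M$ edges of $T$ are contracted. Adding the paths of a spanning tree of links, we enclose these edges in a connected set of $b\le2M(R+1)$ interior edges of $T$. Such a set is traced by a walk of $2b$ steps, so for each $b$ there are at most $n3^{2b}$ choices.

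The $b+3$ subtrees that hang off this set are common to $T$ and $T^+$. Collapse them, to obtain trees $\bar T$ and $\bar T^+$ on $b+3$ leaves. By Lemma~\ref{excess}(c),
$$\ip{\beta^{\bar T^+}}{d_{(\bar T,1)}}=2b+3+g_1(T,T^+)\le2b+3+M .$$
By (F1), some circular order of $\bar T^+$ is therefore traced by a closed walk in $\bar T$ with at most $2(2b+3+M)$ steps. There are $e^{O(b+M)}$ such walks from a fixed leaf. Each circular order belongs to at most $4^{b+1}$ binary trees, by the Catalan bound.

Altogether there are at most $n\exp(O(Rp^{-4}j))$ trees $T^+$, with an absolute implied constant. The assumption $p\ge(\log n)^{-1/6}$ gives $Rp^{-4}=o(\log n)$. So, for large $n$,
$$W\le\sum_{j\ge1}n^{1+\gamma j/2-(1+\gamma)j}=O(n^{-\gamma/2}).$$
All these bounds are uniform in $T$, $w$ and $c\le s$, and the theorem follows.
\hfill$\Box$
\end{proof}

The first part of the proof shows that, above the radius, the true tree is not even a local optimum under NNI. So any search that ends at such a local optimum of the BME score, as the balanced NNI search of \cite{des} does, has LSSR at most $\sqrt3/2$, however good its starting tree.

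\section{Comparison with published simulations}

We have run no new simulations, but the theorems bear on those of \cite{gs}, where the greedy methods are called GME+OLS and GME+BME. Both methods were tested at $c=1$, which lies above their radii of $0$ and $\sqrt3/2$.

Gascuel and Steel found GME+BME unexpectedly poor on caterpillars, and left this unexplained. The proof of Theorem~\ref{main} supplies a mechanism. A caterpillar has only two ends, but if taxa are added along its spine, the worst interchange is met afresh at every step. At $c=1$, each of the two nearest wrong positions wins with probability close to $\PP(N(0,1)>\sqrt{1.5\log n})$. Treating these roughly $2n$ events as independent predicts success rates of $0.43$ for $n=90$ and $0.36$ for $n=270$. The reported rates, from 500 data sets each, are $0.426$ and $0.392$. This calculation is only a heuristic, and it assumes an order of addition that \cite{gs} does not specify.

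\section{Discussion}

Under independent normal errors, the limitation of minimum evolution comes from condition (\ref{me}), which makes every edge count equally. The criterion BME$_p$ is still linear in the distances, but it discounts the edges that cut off few taxa. Any fixed $p\le0.08$ already gives a larger radius than exact minimisation of any linear ME criterion, and a slowly vanishing $p$ attains the upper bound of \cite{gs}. Taxon addition, which did worse than agglomeration in the simulations of that paper, is thus no obstacle to the optimal radius.

These conclusions are asymptotic, and they assume equal variances. For distances estimated from sequences, the variance grows with path length, and spreading weight over more distant taxa has a cost. It would be useful to know how the best choice of $p$ depends on that growth.

Two further questions remain. The best radius of a linear ME criterion lies between $\sqrt3/2$ and $r_0$. Larger groups in the proof of Theorem~\ref{nome} may lower the upper bound, and we do not know the exact value. We also do not know whether $n^{-1/4}$ in Proposition~\ref{ols} is the true noise threshold for OLS+ME.

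\section{Appendix: Proof of Lemma~\ref{plant}}

Choose $b$ with $a<b<\sqrt2c$. Let $f_i$ be a unit vector supported on $I_i$ with $\ip{\Delta_i}{f_i}=-\|\Delta_i|_{I_i}\|$, and let $\PP_i$ be the law of $\epsilon+bf_i$. Under $\PP_i$, the $i$th expression in the definition of $E$ is normal (possibly constant) with negative mean, so $\PP_i(E)\le\frac12$. Under the additional hypothesis, its mean is at most $-(b/a-1)g_i$ and its standard deviation is at most $\sqrt2\sigma g_i$. As $\sigma\to0$, we then have $\max_i\PP_i(E)\to0$.

It is therefore enough to show that the total variation distance between $\PP$ and $N^{-1}\sum_i\PP_i$ tends to $0$. The $f_i$ are orthonormal, so the variables $\xi_i=\ip{f_i}{\epsilon}/\sigma$ are independent standard normals under $\PP$. With $\nu=b/\sigma$, the mixture has density $\bar L=N^{-1}\sum_iL_i$ with respect to $\PP$, where $L_i=e^{\nu\xi_i-\nu^2/2}$.

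Let $L_i'$ equal $L_i$ if $\xi_i\le\nu+\sqrt\nu$, and $0$ otherwise. Then
$$\EE(L_i-L_i')=\PP(N(0,1)>\sqrt\nu)\to0,$$
while
$$L_i'\le e^{\nu^2/2+\nu^{3/2}}=n^{b^2/(2c^2)+o(1)}=o(N).$$
Since $\EE L_i'\le1$, the variance of $N^{-1}\sum_iL_i'$ tends to $0$. Hence $\EE|\bar L-1|\to0$, as required.
\hfill$\Box$

\end{document}
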